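# Hardness of decimation and search in random $k$-SAT, from sparse parity with noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A decimation algorithm builds a solution of a formula one variable at a time, from estimates of conditional marginals. Dias measures such an algorithm by the total Kullback–Leibler cost $K$ of its estimates, and conjectures that for random 3-SAT some polynomial-time estimator has $K=O(\log n)$ up to the satisfiability threshold. We show that the analogue for large fixed $k$ is false if sparse learning parity with noise (LPN) is hard. At density $\rho\,2^k/k$, every polynomial-time estimator pays a fraction $1-O(\log\rho/\rho)$ of the linear cost of a fair coin. For planted $k$-SAT and random not-all-equal $k$-SAT, this follows from the usual polynomial hardness of sparse LPN. For uniformly random $k$-SAT we assume that polynomial-size circuits solve sparse LPN with only exponentially small probability. That assumption also implies that no polynomial-time algorithm finds a solution in a window of densities of width about $2^{(1-\epsilon)k}$ below the satisfiability threshold. The proofs rest on a reduction that turns noisy parities into noiseless clauses with the standard planted distribution.

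## Introduction

A uniform solution of a formula can be sampled by drawing each variable from its marginal given the earlier ones. Belief-propagation-guided decimation replaces these marginals by estimates [2]. Dias [1] considers arbitrary polynomial-time estimators and shows that a run succeeds with probability at least $2^{-K}$, where $K$ is the accumulated divergence of the estimates. That paper conjectures that logarithmic $K$ is attainable throughout the satisfiable phase of random 3-SAT. It also asks what prevents approximate counting of the formulas met along a run.

For large $k$, the known negative results concern particular algorithms or classes of algorithms. Decimation guided by belief propagation fails at densities of order $2^k/k$ [3], and decimation guided by survey propagation also fails far below the threshold [4]. Coja-Oghlan and Pachon-Pinzon [5] find a stage of the run at which the true marginals are near $0$ or $1$, while belief propagation returns about $1/2$. Similar obstacles for autoregressive and diffusion samplers are studied in [6, 7], and low-degree algorithms fail at densities of order $2^k\ln k/k$ [8]. None of this excludes a better estimator. An unconditional exclusion would prove $\mathrm{NP}\ne\mathrm{RP}$ [1], so some assumption is needed.

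We use sparse LPN, also called noisy XOR [11, 12, 13]. Limits on sequential sampling are studied through pseudoentropy in [10]. However, we know of no earlier reduction from such an assumption to decimation or search for random $k$-SAT with fixed $k$ in the satisfiable phase.

Two things stand in the way. First, a planted assignment satisfies every clause, whereas parities are hard only when they are noisy. Second, a planted clause biases single literals and pairs of literals. Planted $k$-SAT is therefore easy at large constant density, and the statistical-query bounds of [14] do not show that it has a hard phase. A reduction has to reproduce these biases without knowing the assignment.

We prove the following.

- **(T1)** *No estimator does much better than a fair coin* (Theorem 4). This holds from density $\rho_0 2^k/k$ up to the satisfiability threshold. The range includes densities at which simulated annealing samples in polynomial time [9], so sequential sampling is harder than sampling (Corollary 5).
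- **(T2)** *Search is hard below the satisfiability threshold* (Theorem 6), for all polynomial-time algorithms.
- **(T3)** *Planted $k$-SAT has a hard phase at constant density* (Theorem 7). Under the exponential assumption it extends to density $4^{(1-\epsilon)k}$.

Several ingredients are known. Noise is suppressed by grouping equations in [17]. The Gaussian decomposition of a weakly coupled Ising measure is used in [18], and Grothendieck's inequality is applied to sparse random matrices in [19]. Our exploration process follows [20], and voting is used to correct an approximate secret in [21]. The passage from planted to uniform formulas comes from [15], and a relation between the two search problems at the threshold appears in [16]. The new steps are Proposition 10 and Theorem 12.

All the hardness results are conditional and need a very large constant $k$. The conjecture of [1] for $k=3$ remains open.

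The next section states the results. Section "Clauses from noisy parities" removes the noise. Section "Predicting a planted assignment" gives the reduction, and Section "From prediction to decimation and search" applies it.

## Estimators, assumptions and results

Variables take values $\pm1$, and $Z=Z(F)$ is the number of solutions of a formula $F$ on $n$ variables. The width $k$ and density $\alpha$ are fixed as $n\to\infty$, and
$$\rho=k\alpha/2^k .$$
We write "w.h.p." for "with probability $1-o(1)$". Circuits may use random bits.

**Definition 1 (Estimator and cost).** A trial draws a uniform order $\pi$ of the variables and a random seed. At step $i$, an *estimator* computes a number $\hat m_i\in[-1,1]$ in polynomial time from $F$, $\pi$, the seed and the values of $\pi(1),\dots,\pi(i-1)$. The variable $\pi(i)$ is then set to $+1$ with probability $(1+\hat m_i)/2$. The *cost* is
$$K(F)=\mathbb E\sum_{i=1}^n\log_2\frac{2}{1+\hat m_i\,\sigma_{\pi(i)}}\;-\;\log_2Z. \tag{1}$$
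Here $\sigma$ is a uniform solution, the estimates are computed along $\sigma$, and the expectation also covers $\pi$ and the seed.

This includes the trials of [1]. A variable set by propagation gets $\hat m_i=\pm1$, and the chain rule identifies (1) with the sum of divergences used there. The fair coin, $\hat m_i\equiv0$, has cost
$$K_0(F)=n-\log_2Z.$$

We use three ensembles.

- A *uniform* formula has $m=\lfloor\alpha n\rfloor$ independent uniform clauses, each on $k$ distinct variables.
- A *planted* formula is drawn by choosing a uniform $\sigma$ and conditioning each of these clauses on being satisfied by $\sigma$.
- A *random NAE* formula has a Poisson number, with mean $\alpha n$, of uniform not-all-equal constraints on pairwise distinct $k$-sets. Each constraint is a pair of $k$-clauses.

**Definition 2 (Sparse LPN).** Let $x\in\{\pm1\}^N$ be a uniform secret. A sample of arity $t$ and noise $\eta$ is a uniform tuple of distinct indices $(i_1,\dots,i_t)$, together with $x_{i_1}\cdots x_{i_t}$ flipped with probability $\eta$. Samples are independent given $x$.

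- **Assumption (P).** For some $\delta\in(0,1)$, every polynomial-size circuit family, given $\lceil N^{1+\delta}\rceil$ samples of arity 3 and noise $N^{-\delta}$, outputs $x$ with probability $o(1)$.
- **Assumption (E).** For every $\gamma>0$ there are an odd $t\ge3$ and $\delta>0$ such that the following holds for every large enough integer constant $\Delta$. Every polynomial-size circuit family, given $\Delta N$ samples of arity $t$ and noise $\Delta^{-\delta}$, outputs $x$ with probability at most $\exp(-\Delta^{-\gamma}N)$ for all large $N$.

*Remark 3.* Assumption (P) is a form of the assumption in [13], which uses about $N^{1.4}$ samples and noise $N^{-0.2}$. The precise form of (E) is ours, and it is less well tested. Guessing $N$ noiseless samples gives the exponent $\Delta^{-\delta}N$. Spectral and sum-of-squares methods give about $\Delta^{-2/(t-2)}N$ [22, 23]. Both exceed $\Delta^{-\gamma}N$ for small $\delta$ and large $t$. Assumption (E) concerns polynomial size only, so a subexponential-time algorithm, such as the counter discussed in [1], does not by itself contradict it.

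**Theorem 4 (Estimators against a fair coin).** There are constants $C$ and $\rho_0$, depending only on the constants in the assumption used, with the following property. Let $\rho\ge\rho_0$, and suppose one of the following.

(a) (E) holds, the uniform formula is satisfiable with probability bounded away from $0$, and $F$ is a uniform formula conditioned on being satisfiable.

(b) (P) holds, $\alpha\le2^k\ln2$, and $F$ is planted.

(c) (P) holds, $\alpha\le2^{k-1}\ln2-2$, and $F$ is a random NAE formula.

Then, for every estimator, w.h.p.
$$K(F)\ \ge\ \Bigl(1-\frac{C\ln\rho}{\rho}\Bigr)K_0(F)\ \ge\ \frac{\rho\,n}{8k}.$$

In each case $\rho\le k\ln 2$, so the hypothesis forces $k$ to be large.

**Corollary 5 (Sampling and restricted counting).**

(a) Assume (E), and let $k$ be large and $\rho_0\le\rho\le\ln k$. Then w.h.p. the solutions of a uniform formula can be sampled almost uniformly in polynomial time, but each estimator has $K=\Omega(n)$ w.h.p.

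(b) In each case of Theorem 4, draw $F,\sigma,\pi$ and a uniform step $i$. Among the solutions that agree with $\sigma$ before step $i$, count those with $\pi(i)=+1$ and those with $\pi(i)=-1$. For some constant $\epsilon>0$, no polynomial-time algorithm approximates both counts within a factor $1\pm\epsilon$ with probability $1-\epsilon$.

*Proof.* The sampler in (a) is that of [9, Corollary 1.2]. For (b), use the normalised counts as an estimate, mixed with a fair coin of weight $\epsilon$. A step costs $O(\epsilon)$ when the counts are accurate, and at most $\log_2(2/\epsilon)$ otherwise. So $\mathbb EK=O(\epsilon\log(1/\epsilon))\,n$, which contradicts Theorem 4 for small $\epsilon$. ∎

**Theorem 6 (Search).** Assume (E). For every $\epsilon\in(0,1/4]$, all large $k$, and
$$(1-2^{-\epsilon k})\,2^k\ln2\ \le\ \alpha\ \le\ 2^k\ln2,$$
every polynomial-size circuit family finds a solution of a uniform formula with probability $e^{-\Omega(n)}$.

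For large $k$ these formulas are satisfiable w.h.p. up to $\alpha=2^k\ln2-k$ [24], which covers almost the whole window.

**Theorem 7 (A hard planted phase).** Assume (P). For large $k$ and $2^k\le\alpha\le2^{1.01k}/5$, every polynomial-size circuit family finds a solution of a planted formula with probability $o(1)$. Under (E), for every $\epsilon\in(0,1/4]$ and large $k$, the same holds for $2^k\le\alpha\le4^{(1-\epsilon)k}/5$.

For comparison, at density $4^k$ a majority vote already recovers most of the planted assignment.

## Clauses from noisy parities

A literal with sign $s$ on a variable $v$ has value $s\sigma_v$, where $+1$ means false. Let $\xi\in\{\pm1\}^j$ list the values of the literals of a $j$-clause, and put $\chi_S=\prod_{i\in S}\xi_i$.

To a function $\sum_Sg_S\chi_S$ we attach the polynomial $g(z)=\sum_Sg_Sz^{|S|}$. This polynomial determines the average of the function over permutations of the positions, and we identify it with that average. The mean is $g(0)$, and the value at the all-false vector is $g(1)$. Every value is at most $\|g\|$ in absolute value, where $\|g\|$ is the sum of the absolute values of the coefficients. Polynomials multiply when the functions use disjoint positions.

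With $w_s=2^{-j}\binom js$, the indicator of a satisfied clause is
$$\mathrm{OR}(z)=1-\Bigl(\frac{1+z}2\Bigr)^j=\sum_{s=1}^jw_s(1-z^s). \tag{2}$$
So a planted clause is a mixture of noiseless parities on hidden positions. We need a different mixture, in which many parities must be wrong before the clause is false.

Fix integers $h\ge3$ and $L\ge2$, and an even $q\ge2$. Constants in this section may depend on these three numbers.

**Definition 8 (Recipe).** Let $\vartheta\in[0,1]$.

- A *parity* is a function $1\pm\vartheta\chi_S$ with $|S|\ge h$.
- A *sunflower* is a function $\prod_{i=1}^L(1-\vartheta\chi_A\chi_{B_i})$. Its centre $A$ and its petals $B_i$ are disjoint, with $h\le|A|<2h$ and $|B_i|=q|A|$.
- A *recipe* $R_\vartheta$ is a product, on disjoint positions, of either one sunflower or $L$ parities with the minus sign, and any number of further parities.

**Lemma 9 (Noiseless recipes).** There is $C_0\ge L$ such that, for every $s\ge h$, the polynomial $1-z^s$ is a convex combination of recipes $R_1$ that use at most $s+C_0$ positions and at most $C_0+\log_2s$ factors.

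*Proof.* First let $h\le s<2h$, and put $u=z^s$. Expanding a noiseless sunflower with a centre of size $s$ gives
$$\Sigma(u)=\tfrac{1-u}2(1+u^q)^L+\tfrac{1+u}2(1-u^q)^L=(1-u)Q(u).$$
Here $Q$ is a polynomial, and $Q\ge1/2$ on $[-1,1]$ because $q$ is even.

By Taylor expansion at $1$, we can write $1/Q=T+(1-u)^{L-1}f$, with $T$ a polynomial and $f$ continuous on $[-1,1]$. Choose a polynomial $G$ such that $f-G$ is positive and uniformly small, and put
$$B=T+(1-u)^{L-1}G,\qquad B'=Q\,(f-G).$$
Both are positive on $[-1,1]$, and $1-QB=(1-u)^{L-1}B'$. Since $B'$ is continuous at $1$, it is a polynomial. Hence
$$1-u=\Sigma\,B+(1-u)^LB'.$$
By Bernstein's theorem [28], a polynomial that is positive on $[-1,1]$ is a nonnegative combination of products $(1+u)^a(1-u)^b$. Applying this to $B$ and $B'$ gives recipes of bounded size.

For $s\ge2h$, put $a=\lfloor s/2\rfloor$ and $b=\lceil s/2\rceil$, and use
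$$1-z^s=\tfrac12(1-z^a)(1+z^b)+\tfrac12(1+z^a)(1-z^b).$$
Repeat this on the factor with the minus sign until its length is below $2h$. There are at most $\log_2s$ rounds, and each adds one factor and no positions. Setting $z=0$ shows that the weights sum to $1$. ∎

From now on, recipes use at most $j$ positions and at most $C_0+1+\log_2j$ factors. Expanding the product gives
$$\|R_\vartheta-R_1\|=O\bigl(j^2(1-\vartheta)\bigr),\qquad 0\le R_\vartheta(1)=O\bigl(j(1-\vartheta)^L\bigr). \tag{3}$$
Every recipe lies in $\mathcal V=\operatorname{span}(1,z^h,z^{h+1},\dots,z^j)$. Put
$$\Psi=\sum_{s\ge h}w_s(1-z^s),\qquad\Theta=\sum_{s\ge h}w_sz^s,\qquad\bar w=\sum_{0\le s<h}w_s\le j^h2^{-j}.$$

**Proposition 10 (Noisy recipes).** Let $j$ be large, let $1-\vartheta\le j^{-6}$, and let $Y\in\mathcal V$ satisfy $\|Y\|\le j^{-3}$. Then $\Psi+Y+\varepsilon\Theta$ is a nonnegative combination of recipes $R_\vartheta$, of total weight at most 2, for some
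$$|\varepsilon|\le2|Y(1)|+O\bigl(j(1-\vartheta)^L\bigr).$$

*Proof.* Let $\mathcal V_0=\{g\in\mathcal V:g(1)=0\}$. It has the basis $1-z^s$, $h\le s\le j$. The map $\Pi g=g-g(1)\Theta/\Theta(1)$ projects $\mathcal V$ onto $\mathcal V_0$ and has norm at most 2.

It suffices to write $\Psi+\Pi Y=\sum_Rc_R\Pi R_\vartheta$ with $c_R\ge0$. Setting $z=0$ then gives $\sum c_R\le2$, and we take $\varepsilon=(\sum c_RR_\vartheta(1)-Y(1))/\Theta(1)$.

Suppose there is no such representation. By Farkas' lemma, some linear functional $\ell$ on $\mathcal V_0$ is nonnegative on every $\Pi R_\vartheta$ and negative on $\Psi+\Pi Y$. Put $d_s=\ell(1-z^s)$, and scale $\ell$ so that $\max_s|d_s|=1$. Then $|\ell(g)|\le\|g\|$.

Let $\tau=j^{-3}$ and $j'=j-C_0$. By (3), $\ell(R_1)\ge-\tau$ for every recipe. Apply this, using Lemma 9, to $1-z^s$, to $(1-z^s)(1\pm z^a)$ and to $(1-z^h)^L(1\pm z^b)$. We get
$$d_s\ge-\tau\qquad(h\le s\le j'), \tag{4}$$
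$$|d_{s+a}-d_a|\le d_s+\tau\qquad(s,a\ge h,\ s+a\le j'), \tag{5}$$
$$|\ell(z^b(1-z^h)^L)|\le\ell((1-z^h)^L)+\tau\qquad(h\le b\le j-Lh). \tag{6}$$

We have $\sum_sw_sd_s=\ell(\Psi)<2\tau$, and the weights with $s>j'$ sum to at most $\tau$. By (4), $w_sd_s\le4\tau$ for each $s\le j'$. If $|s-j/2|\le2h$, then $w_s\ge1/j$, and so $d_s\le4j\tau$.

Now (5) with $s=\lfloor j/2\rfloor$ gives $d_a\le9j\tau$ for $h\le a<2h$. Next, (5) with $a=h$ gives $d_{s+h}\le d_s+10j\tau$. Together with (4), this yields $|d_s|\le10/j$ for all $s\le j'$.

For each of the remaining $C_0$ indices, (6) with $b=s-Lh$ gives
$$|d_s|\le2^{L+1}\max_{s'<s}|d_{s'}|+\tau .$$
So $\max_s|d_s|=O(1/j)$, which contradicts the scaling. ∎

We now explain how a recipe produces a clause. A *parity atom* of length $s$ and bias $\vartheta$ consists of $s$ independent uniform variables and the bit $e\,\sigma_{v_1}\cdots\sigma_{v_s}$, where $e$ is an independent sign with mean $\vartheta$. A *sunflower atom* has independent uniform variables in all its positions, and one such bit for each set $A\cup B_i$, with independent noise.

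Take one atom for each factor of a recipe. For each term $1\pm\vartheta\chi_S$, require the product of the literal signs on $S$ to equal $\pm$ the observed bit. Choose the signs uniformly subject to these requirements. Fill the other positions with uniform literals, and permute the positions at random.

The requirement on $S$ says that $\chi_S(\xi)=\pm e$. So the variables of the clause are independent and uniform, and $\xi$ is independent of them, with density $R_\vartheta$. The construction uses $\sigma$ only through the atoms.

## Predicting a planted assignment

**Definition 11 (Mixed planted formula).** Let $r=(r_1,\dots,r_k)$ be nonnegative, and let $\sigma\in\{\pm1\}^N$ be uniform. For each $j$, draw a Poisson number of clauses with mean $2^jr_jN$, each made of $j$ independent uniform literals. The formula $G(r)$ consists of those that $\sigma$ satisfies. We call $r$ *$(J,\beta)$-admissible* if
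$$\sum_jr_j\le2^{\beta J}\qquad\text{and}\qquad\sum_{j\notin[J,100J]}j2^jr_j\le2^{-J}.$$
The integers $k$ and $J$ are fixed, and $r$ may depend on $N$. A *predictor* is a polynomial-size circuit family that maps $G(r)$ to a vector $\hat m\in[-1,1]^N$.

**Theorem 12 (Unpredictability).**

(a) Assume (P). There is $J_0$ such that, for $J\ge J_0$ and $(J,1/100)$-admissible $r$, every predictor has
$$\Pr\bigl[\langle\hat m,\sigma\rangle>2^{-J/100}N\bigr]=o(1).$$
This holds even if the predictor is also given $\sigma$ on a fixed set of at most $2^{-J}N$ variables.

(b) Assume (E), and let $\epsilon\in(0,1/4]$. There are $J_0$ and $\nu>0$ such that, for $J\ge J_0$ and $(J,1-2\epsilon)$-admissible $r$, every predictor has, for large $N$,
$$\Pr\bigl[\langle\hat m,\sigma\rangle>2^{-\nu J}N\bigr]\le\exp(-2^{-\epsilon J}N).$$

The reductions are circuits, so recipe weights and other data can be hardwired. We round probabilities to $N^2$ bits and truncate Poisson counts at $N^2$. This changes probabilities by $e^{-\omega(N)}$, which we ignore.

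### Weak parities

To *open* a variable is to reveal its value. The next lemma absorbs the terms $s=1,2$ of (2) by opening a few variables.

**Lemma 13.** Let $\sigma$ be uniform, and suppose we observe at most $DN$ parity atoms of lengths 1 and 2 with bias $\lambda\le1/2$. Suppose $\zeta=\lambda\sqrt D$ is a small enough constant. Then we can reveal further information, including $\sigma$ on a set $S_0$, so that:

- given everything revealed, $\sigma$ is exactly uniform off $S_0$;
- $|S_0|\le6\zeta^{1/4}N$ w.h.p.

*Proof.* The posterior is proportional to $\exp(\frac12\sigma^{\mathsf T}\Gamma\sigma+f^{\mathsf T}\sigma)$. Each atom adds $\pm\operatorname{artanh}\lambda$ to one entry of $f$, or to two symmetric entries of $\Gamma$.

For sign vectors $x$ and $y$, and given $\sigma$, the number $x^{\mathsf T}\Gamma y$ is a sum of at most $DN$ independent terms. Each is bounded by $4\lambda$ and has mean at most $4\lambda^2$. By Hoeffding's inequality, the sum exceeds $4\zeta^2N+8\zeta N$ with probability at most $e^{-2N}$. A union bound, and the same argument for $f$, give w.h.p.
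$$\|\Gamma\|_{\infty\to1}\le12\zeta N,\qquad\|f\|_1\le12\zeta N.$$

Grothendieck's factorisation theorem [25] gives weights $d_v\ge0$ with $\sum_v d_v\le2\|\Gamma\|_{\infty\to1}$ and $|x^{\mathsf T}\Gamma x|\le\sum_v d_vx_v^2$ for all real $x$. Open the variables with $d_v>\sqrt\zeta$. W.h.p. there are at most $24\sqrt\zeta N$ of them. On the set $I$ of the other variables, the matrix $M=\Gamma_{II}+\sqrt\zeta\,\mathrm{Id}$ has its spectrum in $[0,2\sqrt\zeta]$.

Reveal $y=M^{1/2}\sigma_I+g$, where $g$ is a standard Gaussian vector. The likelihood of $y$ is proportional to $\exp(y^{\mathsf T}M^{1/2}\sigma_I-\frac12\sigma_I^{\mathsf T}M\sigma_I)$, which cancels the quadratic term of the posterior. So the posterior becomes a product measure proportional to $\exp(\phi^{\mathsf T}\sigma_I)$. The field $\phi$ is a function of the revealed data, and it equals
$$\phi=(f+\Gamma\sigma)_I+\sqrt\zeta\,\sigma_I+M^{1/2}g.$$
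Hence, w.h.p.,
$$\|\phi\|_1\le24\zeta N+\sqrt\zeta N+\sqrt{2N}\,\zeta^{1/4}\|g\|_2\le2\zeta^{1/4}N.$$

Finally, open each $v\in I$ with $\phi_v\sigma_v>0$ independently, with probability $1-e^{-2|\phi_v|}$. If $v$ stays closed, both of its values have posterior weight $e^{-|\phi_v|}$. So the closed variables are independent and uniform. This step opens at most $5\zeta^{1/4}N$ variables w.h.p. ∎

### The reduction under (P)

*Proof of Theorem 12(a).* Take
$$h=2100,\quad q=6,\quad L=\lceil4/\delta\rceil,\quad\vartheta=1-N^{-\delta/2},\quad\lambda=2^{-J/2},\quad p=2^{-J/20},$$
and let $J$ be large in terms of $\delta$. Suppose a predictor exceeds the stated correlation with probability at least $\beta_0>0$ for infinitely many $N$.

*Step 1: the formula as a function of atoms.* Let $J\le j\le100J$. Put $\lambda_1=\lambda_2=\lambda$, and $\lambda_s=\vartheta$ for $3\le s<h$. Define
$$X=\sum_{s=1}^{h-1}\frac{w_s}{\lambda_s}(1-\lambda_sz^s)(1-\vartheta z^h)^L,\qquad Y=\mathrm{OR}-\Psi-X.$$
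Each term of $X$ is produced like a recipe, with one additional atom of length $s$ and bias $\lambda_s$.

The coefficients of $X$ and $\mathrm{OR}$ agree in degrees $1,\dots,h-1$, so $Y\in\mathcal V$. Also $\|Y\|\le2^{L+2}\bar w/\lambda\le j^{-3}$ and $Y(1)=O(N^{-2})$. By Proposition 10, atoms produce the density $\mathrm{OR}+\varepsilon\Theta$ with $\varepsilon=O(N^{-2})$.

Use each term a Poisson number of times, with mean $2^jr_jN$ times its weight. The resulting intensity differs from that of $G(r)$ by total mass $O(1/N)$. So the two laws are at total variation distance $o(1)$.

Condition on these Poisson counts, which are independent of $\sigma$. W.h.p. there are

- at most $2^{J/50}N/\lambda$ *weak* atoms, of lengths 1 and 2;
- at most $2^{J/50}N$ *short* atoms, of lengths $3,\dots,h-1$;
- at most $2^{101J}N$ other atoms, which we call *long*.

*Step 2: opening variables.* Apply Lemma 13 to the weak atoms. Here $\zeta^{1/4}=2^{-0.06J}$. Also open the fixed set in the statement, and all variables in clauses with length outside $[J,100J]$. The variable lists of those clauses are independent of $\sigma$. W.h.p. at most $pN/2$ variables are now open.

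Process the open variables one at a time. Processing $v$ reveals which positions of the short and long atoms hold $v$, and we call these positions *hit*. A parity atom is *triggered* when at most one of its positions is not hit. A sunflower atom is triggered when at least half of some petal is hit. We reveal and open all variables of a triggered atom. We stop when every open variable has been processed.

At all times, the positions not yet hit in untriggered atoms are independent and uniform on the unprocessed variables. For the analysis only, if the process stops before step $\lfloor pN\rfloor$, continue it to that step with arbitrary variables. Until it is triggered, each atom evolves as if its positions had independent uniform hitting times in $\{1,\dots,N\}$, independently of the other atoms.

By step $\lfloor pN\rfloor$, a short atom is triggered with probability at most $hp^2$, and a long one with probability $O(Jp^{h-1})$. So w.h.p. $O(2^{J/50}p^2N)$ atoms are triggered, with a constant independent of $J$. Each has at most $100J$ positions, so together they open fewer than $pN/4$ variables. The process therefore stops with at most $pN$ open variables. Let $U$ be the set of closed variables.

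*Step 3: merging variables.* Call a parity atom an *edge* if exactly two of its positions are closed. By the same comparison, the number of edges is w.h.p. at most
$$2\bigl(2^{J/50}h^2p+2^{101J}(100J)^2p^{h-2}\bigr)N\le2^{-J/40}N.$$
Reveal the endpoints $u,v$ of each edge, and the product $\sigma_u\sigma_v$.

The edges form a uniform random multigraph on $U$ with mean degree below $1/4$. Call its components *classes*, and let their sizes be $n_1,\dots,n_{N'}$. Then $N/2\le N'\le N$. The standard subcritical bounds give $\max_i n_i=O(\log N)$ w.h.p., and $\mathbb E\sum_in_i^2=O(N)$.

Let $W$ be everything revealed so far. After Lemma 13, every choice of what to reveal depended only on earlier revealed data and on variable lists independent of $\sigma$. So, given $W$,
$$\sigma_v=\tau_v\,x_{c(v)}\qquad(v\in U).$$
Here the signs $\tau_v$ are known, $c(v)$ is the class of $v$, and $x$ is uniform on $\{\pm1\}^{N'}$. The unrevealed positions are still independent and uniform on $U$. The bits of triggered atoms and of edges can be generated from $W$, and so can the clauses with length outside $[J,100J]$.

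*Step 4: the other atoms from queries.* A *query* at $v\in U$ returns independent uniform $v',v''\in U$ and the bit $\sigma_v\sigma_{v'}\sigma_{v''}$, with noise $\eta=N'^{-\delta}$.

If we then query at $v''$ and multiply the answers, $\sigma_{v''}$ cancels. Continuing in this way gives the noisy parity of $v$ and any number, at least two, of fresh uniform variables. Starting from a uniform $v$, this produces every remaining parity atom, since each has at least three closed positions.

In an untriggered sunflower with a centre of size $a$, each petal has at least $3a$ closed positions. Draw the closed variables of the centre uniformly. Divide the closed positions of each petal among them, giving at least two to each. Build the corresponding parities and multiply them. If the whole centre is open, treat each petal as a parity atom.

Each bit uses at most $100J$ queries, and different bits use different queries. We add independent noise to make each bias exactly $\vartheta$. In all there are $O(N)$ queries.

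A query *collides* if its three classes are not distinct. This has probability at most $3\sum_in_i^2/|U|^2$, so the expected number of collisions is $O(1)$. Choose a constant $B$ such that, with probability at least $\beta_0/2$, all the bounds above hold, the predictor succeeds, and there are at most $B$ collisions. Hardwire a value of $W$ for which this event has conditional probability at least $\beta_0/2$.

*Step 5: answering the queries.* Take an LPN instance with secret $x\in\{\pm1\}^{N'}$, and set half of its samples aside. To answer a query at $v$, draw tentative variables $v',v''$.

If they collide, return them with a fair coin as the bit. Otherwise discard them, and scan the unused samples $(c(v),i',i'',y)$ whose first index is $c(v)$. Accept each with probability $n_{i'}n_{i''}/\max_in_i^2$. For the first accepted sample, choose $v'$ and $v''$ uniformly in classes $i'$ and $i''$, and return the bit $\tau_v\tau_{v'}\tau_{v''}y$. This is the correct law of a query without a collision.

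W.h.p. each class is queried $O(\log^2N)$ times, and each query scans $O(\log^3N)$ samples. Each index comes first in $\Omega(N^\delta)$ samples, so the supply suffices. A transcript with at most $B$ collisions keeps at least a fraction $2^{-B}$ of its probability. The predictor therefore succeeds with probability bounded away from $0$.

Put $\hat x_i=\tau_v\hat m_v$ if class $i$ is a singleton $\{v\}$, and $\hat x_i=0$ otherwise. At most $3\cdot2^{-J/40}N$ variables are open or lie in larger classes. So on success $\kappa=\langle\hat x,x\rangle/N'$ is at least $2^{-J/100}/2$.

Each sample $(i,i',i'',y)$ that was set aside casts the vote $y\,\hat x_{i'}\hat x_{i''}$ for $x_i$. The vote has mean $(1-2\eta)(\kappa^2-O(1/N))\,x_i$. By Hoeffding's inequality, w.h.p. the sum of the votes has the right sign for every $i$. This contradicts (P). ∎

### The reduction under (E)

*Proof of Theorem 12(b).* Take $t$ and $\delta$ from (E) with $\gamma=\epsilon/600$. Put
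$$h=2t^2,\quad q=t-1,\quad L=2+\lceil1/\delta\rceil,\quad\nu=1/t,$$
$$\Delta=2^{300J},\quad\eta=\Delta^{-\delta},\quad\vartheta=1-200J\eta,\quad\mu=2^{-\epsilon J}N.$$
Let $J$ be large, and suppose a predictor succeeds with probability above $e^{-\mu}$ for infinitely many $N$.

*Step 1: change of measure.* For $J\le j\le100J$, Proposition 10 with $Y=0$ gives a density $g_j=\Psi+\varepsilon_j\Theta$ produced by atoms, with $|\varepsilon_j|\le2^{-J}$. At the all-false vector, $0\le g_j\le2^{-J}$. Elsewhere $|g_j-1|\le3\bar w$. For the other lengths put $g_j=1$, which needs no atoms.

Let $\mathcal P$ be the law of $(\sigma,G(r))$, and let $\mathcal Q$ be the law obtained with $g_j$ in place of $\mathrm{OR}$. The second-moment formula for Poisson processes gives
$$\ln\mathbb E_{\mathcal Q}\Bigl(\frac{d\mathcal P}{d\mathcal Q}\Bigr)^2=N\sum_j2^jr_j\,\mathbb E_\xi\frac{(\mathrm{OR}-g_j)^2}{g_j}.$$
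By admissibility, the right side is at most
$$N\Bigl[2^{(1-2\epsilon)J}\bigl(1+18(100J)^{2h}\bigr)2^{-J}+2^{-J}\Bigr]\le\mu.$$
By the Cauchy–Schwarz inequality, the predictor succeeds under $\mathcal Q$ with probability at least $e^{-3\mu}$.

*Step 2: atoms from queries.* A query at $v$ now returns $t-1$ independent uniform variables and their noisy parity with $v$. One query at a uniform $v$ gives a parity of length $t$. The product of two queries at the same uniform $v$ gives one of length $2t-2$.

These two lengths are coprime, because $t$ is odd. So every length $s\ge2t^2$ is a sum of them. For a sunflower, query each centre variable $L$ times, and multiply the $i$-th answers to form the $i$-th bit. As before, add noise to make each bias $\vartheta$.

Except with probability $e^{-N}$, there are at most $M=2^{110J}N$ queries. They come in groups of at most $L$, each group at one fresh uniform variable. Call a query *bad* if it contains a repeated variable, or if $v$ has already been queried $\Delta/4$ times.

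During the first $M$ queries, at most $8M/\Delta$ variables reach $\Delta/8$ queries. So, given the past, a group contains a bad query with probability at most $8M/(\Delta N)+O(1/N)$. The number of such groups is dominated by a binomial variable with mean at most $2^{-70J}N$. It exceeds $\mu$ with probability at most $e^{-10\mu}$.

Hence, with probability at least $e^{-4\mu}$, the predictor succeeds and at most $L\mu$ queries are bad.

*Step 3: the attack.* Take $\Delta N$ samples with secret $\sigma$. With probability at least $e^{-\mu}$, every index comes first in at least $\Delta/2$ of them. To see this, compare with a Poisson number of samples with mean $3\Delta N/4$. The counts are then independent, and each is too small with probability at most $e^{-\Delta/24}$. The Poisson number exceeds $\Delta N$ with probability at most $e^{-\Delta N/36}$.

Condition on this event, which involves only first indices. Answer bad queries with fair coins. Answer the others with fresh samples, after discarding the tentative variables as before. The predictor then succeeds with probability at least $e^{-4\mu}2^{-L\mu}$.

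Each index $i$ has $\Delta/4$ samples in reserve. Each of them casts the vote $y\,\hat m_{i_2}\cdots\hat m_{i_t}$, where $y$ is its bit. On success, the mean of a vote times $\sigma_i$ is at least $2^{-J-1}$. So the sum has the wrong sign with probability at most $\exp(-\Delta\,2^{-2J-5})$, independently for each $i$. All signs are right with probability at least $e^{-\mu}$.

The attack outputs $\sigma$ with probability at least $e^{-(L+6)\mu}$. For large $J$ this exceeds $\exp(-2^{-\epsilon J/2}N)=\exp(-\Delta^{-\gamma}N)$, which contradicts (E). ∎

## From prediction to decimation and search

Fix a set $H$ of $N\ge n/k$ *hidden* variables. Let $X_H$ be the number of hidden variables in a uniform $k$-set, and put
$$r_j=\frac{5m}{2^kN}\Pr[X_H=j]. \tag{7}$$

**Lemma 14 (Embedding).** Suppose a polynomial-size circuit, given a planted formula with $m$ clauses and the values of $\sigma$ off $H$, achieves $\langle\hat m,\sigma_H\rangle>\kappa N$ with probability $\beta$. Then a predictor for $G(r)$ achieves this with probability at least $\beta/2$.

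The same holds for planted NAE formulas, if the predictor is also given $\sigma$ on a Poisson number, with mean at most $2m(N/n)^k$, of independent uniform $k$-subsets of $H$.

*Proof.* Choose $\sigma$ off $H$ uniformly. We generate a Poisson number of planted clauses with mean $2m$.

The clauses with a true literal off $H$ can be generated without $\sigma_H$. The hidden parts of the others form a mixed planted formula, with distinct variables in each clause, at rates $2m\Pr[X_H=j]/((2^k-1)N)$. We obtain them from $G(r)$ by discarding clauses with a repeated variable and thinning the rest. We then pad them with uniform false literals off $H$.

The total number of clauses is independent of their contents and of $\sigma$. It is at least $m$ with probability at least $1/2$. In that case keep $m$ of them at random.

For NAE, a constraint whose revealed literals take both values does not depend on $\sigma_H$. If its revealed part is nonempty and all false, its hidden part is a planted clause. If that part is all true, the hidden part is a planted clause with every sign reversed. This about doubles the rates, which (7) allows. Constraints inside $H$ are generated from the additional values. ∎

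Write $\Pr[F]$ for the probability of $F$ in the uniform ensemble. The planted ensemble gives each pair $(F,\sigma)$, with $\sigma$ a solution of $F$, the probability
$$\Pr[F]/\mathbb EZ. \tag{8}$$
In particular, the planted assignment is a uniform solution given $F$. The same identity holds for NAE formulas, given $m$.

An assignment at distance at least $n/4$ from $\sigma$ violates a planted clause with probability at least $2^{-k}(1-(3/4)^k)$. So the expected number of solutions at such distances in a planted formula is at most
$$2^n\exp\bigl(-m2^{-k}(1-(3/4)^k)\bigr). \tag{9}$$

*Proof of Theorem 4.* Put $\nu=1/100$ under (P). Under (E), take $\nu$ from Theorem 12(b) with $\epsilon=1/4$.

*Step 1: admissibility.* Write $N=cn/k$. Suppose $c\ge2000\ln\rho$, and put $J=\lfloor c/10\rfloor$. For large $\rho_0$ we have $J\ge J_0$ and
$$\sum_jr_j\le6\rho/c\le\rho\le2^{J/100}.$$
The variable $X_H$ is hypergeometric with mean $c$. So $\Pr[X_H<J]\le e^{-4J}$ and $\mathbb Ee^{2X_H}\le e^{c(e^2-1)}\le e^{70J}$. Therefore
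$$\sum_{j\notin[J,100J]}j2^jr_j\le2^{J/100}\bigl(J2^Je^{-4J}+e^{-30J}\bigr)\le2^{-J},$$
and $r$ is $(J,1/100)$-admissible.

*Step 2: prediction fails.* We claim that in each ensemble, with $\sigma$ a uniform solution, a polynomial-size circuit given $F$ and $\sigma$ off $H$ has
$$\Pr\bigl[\langle\hat m,\sigma_H\rangle>2^{-\nu c/400}N\bigr]=o(1). \tag{10}$$
The bound is uniform over the sets $H$ of Step 1, because the worst one can be hardwired.

In case (b), the claim follows from Lemma 14 and Theorem 12(a).

In case (a), Lemma 14 and Theorem 12(b) bound the planted probability by $2\exp(-2^{-k/40}n/k)$. We use the following result of [26], in the form stated in [5, Theorem 5.2]. For $k\ge4$ and $\alpha\le2^k\ln2-k$, w.h.p.
$$n^{-1}\ln Z\ge\ln2+\alpha\ln(1-2^{-k})-0.99\rho/2^k.$$
It implies $Z\ge\frac12e^{-k2^{-k}n}\,\mathbb EZ$. For larger $\alpha$, the right side of this last inequality is at most 1, so it holds for every satisfiable formula. By (8), the probability in (10) is at most
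$$o(1)+O(1)\exp\bigl(k2^{-k}n-2^{-k/40}n/k\bigr)=o(1).$$

In case (c), condition on $m=(1+o(1))\alpha n$, and consider planted NAE formulas first. Their $k$-sets are distinct w.h.p. If $N\le n/4$, the additional sets in Lemma 14 cover at most $3km4^{-k}\le2^{-J}N$ variables w.h.p. So Theorem 12(a) applies once these sets are fixed.

If $N>n/4$, cut $H$ into eight nearly equal parts, and apply this bound to each part with the others revealed. Each part has $J\ge k/400\ge c/400$, and is admissible because $\rho\le k$. Adding the eight correlations gives (10) for planted NAE formulas.

By [27, Theorem 2.7], $Z/\mathbb E[Z\mid m]$ converges in distribution to a positive random variable below the condensation threshold. That range includes $\alpha\le2^{k-1}\ln2-2$ [27, Section 1.2]. So (8) transfers the bound to random NAE formulas.

*Step 3: summing over the run.* At step $i$, let $H$ be the set of the $N=n-i+1$ variables not yet visited. For each $v\in H$, run the estimator with the given prefix, with $v$ next, and with the rest of the order drawn uniformly. This gives a vector $\hat m\in[-1,1]^H$ such that
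$$\mathbb E[\hat m_i\sigma_{\pi(i)}\mid F]=\mathbb E[\langle\hat m,\sigma_H\rangle/N\mid F].$$
Bound this by 1 when $c<2000\ln\rho$, and use (10) at the other steps. By Markov's inequality, the exceptional events contribute $o(n)$ in total, w.h.p. over $F$. So w.h.p.
$$\sum_i\mathbb E[\hat m_i\sigma_{\pi(i)}\mid F]\le\frac{2000\,n\ln\rho}k+\sum_{N\ge1}2^{-\nu kN/(400n)}+o(n)=O\Bigl(\frac{n\ln\rho}k\Bigr).$$
Since $\log_2\frac2{1+x}\ge1-x/\ln2$, equation (1) gives
$$K(F)\ge K_0(F)-O(n\ln\rho/k).$$

It remains to show that $K_0(F)\ge\rho n/(4k)$ w.h.p. In cases (a) and (c), this follows from Markov's inequality and $\mathbb E[Z\mid m]\le2^n\exp(-m2^{-k})$. In case (b), at most $2^{0.82n}$ assignments lie within distance $n/4$ of $\sigma$, and (9) bounds the other solutions. This suffices because $\rho/(4k)\le(\ln2)/4<0.18$.

The first inequality of the theorem follows. The second holds once $\rho_0$ is large enough. ∎

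*Proof of Theorem 6.* Hide all the variables and take $J=k$. The only nonzero rate in (7) is $r_k\le5\alpha2^{-k}\le5$, so $r$ is admissible. By Lemma 14 and Theorem 12(b), a circuit outputs the planted assignment with probability at most $2\exp(-2^{-\epsilon k}n)$.

By (8), this probability equals the probability that the circuit solves a uniform formula, divided by $\mathbb EZ$. In the stated window, $\mathbb EZ\le2\exp(2^{-\epsilon k}n\ln2)$. So the circuit solves a uniform formula with probability at most
$$4\exp\bigl(-(1-\ln2)\,2^{-\epsilon k}n\bigr).\qquad∎$$

*Proof of Theorem 7.* Again hide all the variables and take $J=k$. The upper bounds on $\alpha$ make $r$ admissible for the respective parts of Theorem 12. Since $\alpha\ge2^k$, the bound (9) tends to $0$. So w.h.p. every solution has inner product at least $n/2$ with $\sigma$. Finding one with probability bounded away from $0$ would contradict Lemma 14 and Theorem 12. ∎

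## Conclusion and future work

*Findings.* Under sparse LPN, the failure of belief propagation along the decimation process extends to every efficient estimator. While more than a fraction $O(\ln\rho/k)$ of the variables remain, their values cannot be predicted much better than by chance. The resulting cost is linear, even at densities where sampling is easy. A large $K$ does not by itself make search hard. Near the satisfiability threshold, however, the same reduction shows under (E) that search is hard too.

*Further work on the assumptions.* For uniform $k$-SAT we need (E), because the planted and uniform ensembles differ by an exponential factor. A proof from (P) along these lines would have to simulate the weight $1/Z(F)$ without knowing the planted assignment.

*Further work on the range.* Three questions remain open. The first is hardness of search between densities of order $2^k\ln k/k$ and the window of Theorem 6. The second is the cost of estimators whose variable order depends on the formula. The third is the case $k=3$, where a clause has too few positions for our recipes.
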